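\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\numberwithin{equation}{section}

\title{On Zermelo's problem with strong wind:\\ every closed surface carries winds without conjugate points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a wind can remove all the conjugate points of a given closed surface. For winds slower than the ship, this is impossible on the sphere and is subject to Hopf rigidity on Riemannian tori. We show that no obstruction remains once the wind may be faster than the ship in places. Every closed Riemannian or Finsler surface, the round sphere included, carries a non-empty $C^2$-open set of smooth stationary winds for which no extremal of Zermelo's navigation problem has conjugate points. We also show that on a Riemannian two-sphere such a wind never preserves a smooth area form.
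\end{abstract}

\section{Introduction}

Zermelo's problem of the pair $(g,X)$ is the minimum time problem for a ship that sails at unit speed on a Riemannian surface $(M,g)$ and is carried along by a vector field $X$, the wind. We call the wind \emph{weak} if $|X|_g<1$ everywhere, and \emph{strong} if $|X|_g>1$ somewhere. This paper is about the following question.
\begin{center}
\emph{Which closed surfaces $(M,g)$ carry a wind without conjugate points?}
\end{center}

A weak wind defines a Randers metric \cite{BRS}, and the absence of conjugate points is then very restrictive. The exponential map is a covering, which excludes the sphere and the projective plane. Serres \cite{Serres} proved a Gauss--Bonnet inequality for weak winds and extended to them the theorem of E.~Hopf \cite{Hopf}: on a torus without conjugate points, the dual co-Zermelo problem has a flat metric and a closed drift form. Related rigidity theorems hold for magnetic flows \cite{Bialy,AMT} and for light rays in compact Lorentzian manifolds with a timelike conformal field \cite{GPR}. Assenza, Marshall Reber and Terek \cite{AMT} ask the magnetic analogue of our question, and their results answer it negatively on the sphere and on the two-torus.

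These theorems come from integrating over a compact energy level. In the Hopf theorem for control systems \cite[Theorem 5.1]{Serres}, compactness is provided by the hypothesis that the admissible velocities surround the origin, which a strong wind violates. Yet Zermelo's problem and its conjugate points make sense for any wind. Caponio, Javaloyes and S\'anchez \cite{CJS} developed the geometry of strong winds, and Bonnard, Cots and Wembe \cite{BCW1,BCW2} studied their conjugate points under rotational symmetry. To our knowledge, it was not known whether any of the above obstructions survives.

Our first goal is to show that none does. Theorem \ref{main} states that every closed surface, with any prescribed Riemannian or Finsler metric, carries a strong wind without conjugate points, and that all $C^2$-close winds share this property. On the round sphere, for example, there is a polynomial wind in which the front issued from any point remains an immersed curve forever. On a torus, the flatness forced by weak winds gives way to an open set of examples for every metric.

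The proof compares solutions of a Riccati equation across the pieces of a decomposition of $M$, in the spirit of the invariant cone method \cite{Woj}. The comparison is set up in Section \ref{fronts}. In Section \ref{model} we split $M$ into a repelling part and an attracting part. Each carries a foliation along which the wind stretches, or contracts, much faster than it does across. This is a domination property, like that of conformally Anosov flows \cite{ET}; see \cite{KV,Mit} for related structures in Engel and Lorentzian geometry. For a fast wind, conjugate points can then arise only near the orbits along which the two foliations are tangent. The main new step, in Section \ref{existence}, removes these last conjugate points by sending each such orbit through a narrow nozzle.

Our second goal is to exhibit an obstruction that holds at every strength. Theorem \ref{incomp} states that an incompressible wind on a Riemannian two-sphere always has conjugate points. We end with some questions left open.

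\section{Curvature of fronts}\label{fronts}

Throughout, $M$ is a closed connected surface, orientable or not, and $S^1=\R/2\pi\mathbb Z$. Objects are of class $C^\infty$ unless otherwise stated.

\subsection{Definition}

We allow the ship's own velocities at each point to form any closed strongly convex curve around the origin. We denote the support function of these curves by $h_0$. It is a smooth positive function on $T^*M\setminus 0$, positively homogeneous of degree one. The Riemannian case is $h_0(\la)=|\la|_g$. With a wind $X$, the Hamiltonian of the Pontryagin Maximum Principle is
\begin{equation}\label{ham}
h(\la)=\langle\la,X\rangle+h_0(\la).
\end{equation}
By homogeneity its flow descends to the circle bundle $\pi:N\to M$ of cotangent rays. We denote the generator by $Z$ and call its trajectories \emph{extremals}. The flow preserves the canonical contact distribution $\xi$ of $N$. This distribution contains the \emph{vertical} line, tangent to the fibre of $\pi$.

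\begin{definition}
Two times $t_0<t_1$ are \emph{conjugate} along an extremal if the flow carries the vertical line at time $t_0$ to the vertical line at time $t_1$. The wind is \emph{without conjugate points} if no extremal has conjugate times.
\end{definition}

Equivalently, the front $\pi\circ e^{tZ}:\pi^{-1}(q)\to M$ is an immersion for every $q\in M$ and every $t\ne0$. The part $\{h>0\}$ of $N$ is identified with the level $h^{-1}(1)$, and there our definition is the one given by Jacobi curves in \cite[\S5.1]{Serres}. A strong wind also has extremals with $h=0$ and with $h<0$, and we impose the condition on these too. (The projection of an extremal with $h=0$ may have a cusp while the front stays immersed. Such a cusp is not a conjugate point in our sense.)

\subsection{The Riccati equation}

Choose an auxiliary Riemannian metric, unrelated to $h_0$, with Gaussian curvature $K$. It identifies $N$ with the bundle of unit vectors $u$. Fix a local orientation and let $n$ be $u$ rotated by $\pi/2$. Let $G$ and $H$ be the horizontal lifts of $u$ and $n$, and let $V$ generate the rotation of the fibres. Then $H$ and $V$ span $\xi$, and
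\[
[V,G]=H,\qquad [V,H]=-G,\qquad [G,H]=KV.
\]
A homogeneous Hamiltonian is determined by its restriction $f$ to unit covectors. Its generator on $N$ is
\begin{equation}\label{Z}
Z_f=fG+(Vf)H-(Hf)V.
\end{equation}
The structure equations give
\[
[Z_f,V]=-(f+V^2f)H+(VHf)V,\qquad [Z_f,H]=-(HVf)H+(H^2f+Kf)V.
\]
A vector $j_1H+j_2V$ transported by the flow therefore satisfies
\begin{equation}\label{jac}
\frac{dj_1}{dt}=(HVf)j_1+(f+V^2f)j_2,\qquad
\frac{dj_2}{dt}=-(H^2f+Kf)j_1-(VHf)j_2 .
\end{equation}
Its slope $k=j_2/j_1$ solves
\begin{equation}\label{ric}
\dot k+Q_f(k)=0,\qquad Q_f(k)=(f+V^2f)k^2+(HVf+VHf)k+H^2f+Kf.
\end{equation}

A curve in $M$ with a chosen unit normal $u$ lifts to a curve tangent to $\xi$. The slope of the lift is the geodesic curvature of the curve, positive for a small circle with outward normal. Slopes do not depend on the local orientation. A change of auxiliary metric transforms them by $k\mapsto w_1k+w_2$, with smooth functions $w_1>0$ and $w_2$ on $N$.

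For the Hamiltonian (\ref{ham}), strong convexity means that $f+V^2f>0$. By (\ref{jac}), if the transported vector is vertical at time $t_0$, then
\begin{equation}\label{poles}
k(t)\to+\infty\ \text{ as } t\downarrow t_0,\qquad k(t)\to-\infty\ \text{ as } t\uparrow t_0 .
\end{equation}

\subsection{Barriers}

\begin{definition}
A \emph{barrier} over a compact region $R\subset M$ is a $C^1$ function $k$ on $\pi^{-1}(R)$ such that $\Ric_f(k):=Z_fk+Q_f(k)<0$.
\end{definition}

This says that $k$ is a strict subsolution of (\ref{ric}) along every extremal, so a change of auxiliary metric takes barriers to barriers. The operator $\Ric_f$ is linear in $f$. The antipodal map $I$ of $N$ preserves $V$ and reverses $G$ and $H$, so that
\begin{equation}\label{rev}
\Ric_{f\circ I}(-k\circ I)=\Ric_f(k)\circ I .
\end{equation}

\begin{lemma}\label{glue}
Let $M=R\cup T\cup A$, where $R$ and $A$ are disjoint compact subsurfaces and $T$ is a finite disjoint union of cylinders $[0,1]\times S^1$. Let $(\tau,s)$ be the coordinates on the cylinders, with $T\cap R=\{\tau=0\}$ and $T\cap A=\{\tau=1\}$. Suppose that a Hamiltonian of the form (\ref{ham}) has the following properties.
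\begin{enumerate}
\item[(i)] $Z\tau>0$ over $T$.
\item[(ii)] There are barriers $k^-$ over $R$ and $k^+$ over $A$.
\item[(iii)] Along each extremal crossing $T$, the solution of (\ref{ric}) equal to $k^-$ at $\tau=0$ stays finite and is strictly greater than $k^+$ at $\tau=1$.
\end{enumerate}
Then this Hamiltonian, and every $C^2$-close one, is without conjugate points.
\end{lemma}

\begin{proof}
By (i), an extremal either stays over $R$, or stays over $A$, or crosses $T$ exactly once, from $R$ to $A$. Along it, let $\underline k(t)$ be $k^-$ over $R$, the solution in (iii) over $T$, and $k^+$ over $A$. This is a bounded subsolution of (\ref{ric}) with at most one jump, which is downward.

Suppose that $t_1$ is the first time after $t_0$ conjugate to $t_0$. By (\ref{poles}), the corresponding solution $k$ exceeds $\underline k$ just after $t_0$, and hence on all of $(t_0,t_1)$ by comparison. But $k\to-\infty$ as $t\uparrow t_1$, a contradiction.

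A $C^2$-small change of $f$ is a $C^1$-small change of $Z_f$ and a $C^0$-small change of the coefficients of $Q_f$. By compactness, (i)--(iii) persist with the same functions $k^\pm$.
\end{proof}

\section{A model wind}\label{model}

We now construct a vector field $Y$ on $M$. Up to a rescaling of time, the wind $Y/\eps$ has the Hamiltonian $\langle\la,Y\rangle+\eps h_0$. From here on $\eps>0$ is small, and the constants $C$ and those in the symbols $O(\cdot)$ do not depend on $\eps$.

\subsection{Expanding blocks}

\begin{definition}
An \emph{expanding block} is a compact surface with a vector field $Y$ pointing strictly outward along the boundary and a non-singular $Y$-invariant foliation $\F$, subject to the following condition. There is an auxiliary metric whose local orthonormal frames $(e_1,e_2)$, with $e_1$ tangent to $\F$, satisfy
\begin{equation}\label{rates}
[Y,e_1]=-\alpha e_1,\quad [Y,e_2]=-\beta e_2-\eta e_1,\qquad \alpha\ge99,\quad|\beta|\le2,\quad|\eta|\le1 .
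\end{equation}
\end{definition}

The numerical values are chosen only for convenience. Write $u=ce_1+\sigma e_2$. The function $|c|$ is globally defined, and $\{c=0\}$ is the set of normals to the leaves.

\begin{proposition}\label{block}
Consider an expanding block and any $h_0$ on it. Let $\kappa$ be a smooth function on its bundle of rays which on $\{c=0\}$ equals the curvature of the leaves, and let $m>0$. For all small $\eps$, the Hamiltonian $\langle\la,Y\rangle+\eps h_0$ has a barrier $k$ over the block with
\[
k\ge\kappa+m|c|-2\eps^{0.9}.
\]
\end{proposition}

\begin{proof}
Put $\gamma=2.05$, $\Lambda=\eps^{-0.99}$, $\delta=\eps^{0.9}$, and
\[
k=\kappa+\Lambda|c|^\gamma-\delta,\qquad S=\Lambda|c|^\gamma+\delta .
\]
Since $S$ is at least as large as each of its two terms,
\begin{equation}\label{young}
S\ge(\Lambda|c|^\gamma)^{1/\gamma}\delta^{1-1/\gamma}=m_\eps|c|,\qquad m_\eps=\eps^{-0.045/\gamma}\to\infty .
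\end{equation}
As $k=\kappa+S-2\delta$, this gives the lower bound. It remains to show that $k$ is a barrier.

Write $f=f_Y+\eps f_0$ with $f_Y=\langle Y,u\rangle$. We have $f_Y+V^2f_Y=0$, so that
\[
\Ric_{f_Y}(k)=\Ric_{f_Y}(\kappa)+(Z_{f_Y}+\mu)(\Lambda|c|^\gamma-\delta),
\]
where, by (\ref{rates}),
\begin{align*}
\mu=HVf_Y+VHf_Y&=2\langle\nabla_nY,n\rangle-\langle\nabla_uY,u\rangle\\
&=(2\alpha-\beta)\sigma^2-(\alpha-2\beta)c^2-3\eta c\sigma .
\end{align*}
In particular $\mu\ge1-C|c|$.

The flow of $Z_{f_Y}$ is the lift of the flow of $Y$, which takes leaves to leaves. Thus $\{c=0\}$ is invariant under it, and $\kappa$ solves the Riccati equation of $f_Y$ there. Hence $|\Ric_{f_Y}(\kappa)|\le C|c|$.

Along the same flow, the components $p_i=\langle\la,e_i\rangle$ satisfy $\dot p_1=-\alpha p_1$ and $\dot p_2=-\beta p_2-\eta p_1$. Therefore $Z_{f_Y}c=-c\big((\alpha-\beta)\sigma^2-\eta c\sigma\big)$, and
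\[
(Z_{f_Y}+\mu)|c|^\gamma=-|c|^\gamma\Big[\big((\gamma-2)\alpha-(\gamma-1)\beta\big)\sigma^2+(\alpha-2\beta)c^2+(3-\gamma)\eta c\sigma\Big].
\]
The coefficients of $\sigma^2$ and $c^2$ in the bracket exceed $2$, and the last term has modulus at most $1/2$. So the bracket exceeds $1$, and altogether
\[
\Ric_{f_Y}(k)\le-S+C|c| .
\]

For the other part of the Hamiltonian,
\[
\eps|\Ric_{f_0}(k)|\le C\eps\,(1+|dk|+k^2)\le C(\eps+\eps\Lambda|c|+\eps\Lambda S).
\]
Using (\ref{young}) and $S\ge\delta$, we obtain
\[
\Ric_f(k)\le-S\Big(1-\frac{C}{m_\eps}-\frac{C\eps}{\delta}-C\eps\Lambda\Big),
\]
which is negative for small $\eps$.
\end{proof}

\subsection{Discs, bands and pairs of pants}

Our basic model is
\begin{equation}\label{product}
Y=100\,x\,\partial_x+b(y)\,\partial_y,\qquad |b'|\le1,\qquad \F=\ker dy .
\end{equation}
It satisfies (\ref{rates}) for the metric $dx^2+dy^2$, with $\alpha=100$, $\beta=b'$ and $\eta=0$.

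In each piece below, the formulas for $Y$ and $\F$ make sense beyond the boundary. The \emph{collar} of a boundary circle is the cylinder outside the piece that this circle sweeps in unit time. We give it coordinates $(\tau,s)\in[0,1]\times S^1$ in which $Y=\partial_\tau$.

\begin{example}[Disc]\label{disc}
The disc $x^2+y^2\le1$ with (\ref{product}) and $b(y)=y$ is an expanding block. On its collar $(x,y)=(e^{100\tau}\cos s,\,e^\tau\sin s)$, the foliation is the kernel of $\cos s\,ds+\sin s\,d\tau$.
\end{example}

\begin{example}[Band]\label{band}
On $[-1,1]\times S^1$ take
\[
Y=-100\,x\,\partial_x+\sin y\cos y\,\partial_y,\qquad\F=\ker dy.
\]
These data descend to the M\"obius band obtained by identifying $(x,y)$ with $(-x,y+\pi)$. The annulus and the M\"obius band are expanding blocks for $-Y$. In their collars the boundary circle is $\{\tau=1\}$.

If we parametrize this circle by $y=\pm s$, the foliation of the collar is the kernel of $ds+\sin s\cos s\,d\tau$. If we parametrize it by $y=\pi/2\pm s$, it is the kernel of $ds-\sin s\cos s\,d\tau$. Each of the two forms is thus available with either orientation of the circle.
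\end{example}

\begin{lemma}\label{pants}
There is an expanding block diffeomorphic to a pair of pants whose foliation is the kernel of $ds+d\tau$ on two of the collars, and of $\cos s\,ds-\sin s\,d\tau$ on the third.
\end{lemma}

\begin{proof}
Let $(r,\varphi)$ be the coordinates on $\R\times S^1$. Choose four functions as follows.
\begin{itemize}
\item $v(r)$ vanishes only at $0$ and $\pm1$, equals $-r$ for $|r|\le1/4$, and equals $100(r\mp1)$ for $\pm r\ge1/2$.
\item $w(r)$ equals $0$ for $|r|\le1/4$ and $1$ for $|r|\ge1/2$.
\item $\zeta(r)\in[0,1]$ is supported in $|r|<1/4$ and equals $1$ near $0$.
\item $a(\varphi)\in[-1/2,1/2]$ vanishes only at $0$ and $\pi$, equals $100\varphi$ near $0$, and equals $\pi-\varphi$ near $\pi$.
\end{itemize}
Set
\[
Y=v\,\partial_r+w\,\partial_\varphi+\zeta a\,(\partial_\varphi+r\partial_r),\qquad \om=d\varphi+\frac{1-w}{v}\,dr ,
\]
where the coefficient of $dr$ is $0$ for $|r|\ge1/2$. For $r\ne0$ the form $\om$ is smooth and closed, and $\om(Y)=1$. So $\F=\ker\om$ is invariant. For $|r|\le1/4$ we have $\om=-dy/y$ with the local function $y=re^{-\varphi}$. Hence $\F$ extends across $r=0$ as $\ker dy$, and $Yy=-y$ there.

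Near the closed orbits $r=\pm1$, the coordinates $(r\mp1,\varphi)$ put $(Y,\F)$ in the form (\ref{product}) with $b=1$. Near the saddle $(r,\varphi)=(0,0)$, the coordinates $(\varphi,re^{-\varphi})$ do so with $b(y)=-y$. Near the sink $(0,\pi)$, in the coordinates $(x,y)=(\varphi-\pi,re^{-\varphi})$, we have $Y=-x\partial_x-y\partial_y$ and $\F=\ker dy$.

The block is $\{|r|\le2\}$ with a small disc $x^2+y^2<r_0^2$ around the sink removed. The field $Y$ points outward along its boundary. The collars
\[
(r,\varphi)=\big(\pm(1+e^{100\tau}),\,s+\tau\big)\quad\text{and}\quad(x,y)=r_0e^{-\tau}(\cos s,\sin s)
\]
carry the stated foliations.

It remains to find the metric. Start with one that is Euclidean in the above charts on a neighbourhood $U$ of the two closed orbits and the saddle. Then $\alpha=100$ and $|\beta|\le1$ on $U$.

The time that an orbit spends in the block outside $U$ is uniformly bounded. Indeed, $\dot r=v+\zeta ar$ has the sign of $v$. So $r$ is monotone, and it spends bounded time away from $0$ and $\pm1$. Near $r=0$ we have $\dot\varphi=a(\varphi)$, so $\varphi$ spends bounded time away from $0$ and $\pi$, and a neighbourhood of the sink has been removed.

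Backward orbits stay in the block. For large $L$, the averages
\[
\bar\alpha=\frac1L\int_0^L\alpha\circ e^{-tY}dt,\qquad\bar\beta=\frac1L\int_0^L\beta\circ e^{-tY}dt
\]
therefore satisfy $\bar\alpha\ge99$ and $|\bar\beta|\le2$. The function $\psi=-\int_0^L(1-t/L)\,\alpha\circ e^{-tY}dt$ satisfies $Y\psi=\bar\alpha-\alpha$. So replacing $e_1$ by $e^{-\psi}e_1$ replaces $\alpha$ by $\bar\alpha$. Rescaling $e_2$ in the same way replaces $\beta$ by $\bar\beta$. Finally, multiplying $e_1$ by a large constant gives $|\eta|\le1$.
\end{proof}

\subsection{Assembling the surface}\label{assemble}

Every closed surface can be cut along disjoint simple closed curves into discs and pairs of pants. One curve suffices for the sphere and for the projective plane. For the torus and the Klein bottle, use a two-sided non-separating curve and a contractible curve. For the other surfaces, use a pants decomposition.

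Put the bands of Example \ref{band} around these curves, and call their union $A$. Put the blocks of Example \ref{disc} and Lemma \ref{pants} on the complementary pieces, and call their union $R$. Identify each collar of $R$ with the adjacent collar of $A$ through the coordinates $(\tau,s)$. The freedom of orientation in Example \ref{band} lets us do this so that the resulting surface is $M$.

We obtain a smooth vector field $Y$ on $M=R\cup T\cup A$. Each cylinder of $T$ carries two foliations: $\ker\om^-$ coming from $R$ and $\ker\om^+$ coming from $A$. We choose the parametrizations in Example \ref{band} so that on each cylinder either
\begin{equation}\label{type0}
\om^-=ds+d\tau,\qquad\om^+=ds+\sin s\cos s\,d\tau,
\end{equation}
or, for a sign $\iota=\pm1$,
\begin{equation}\label{type1}
\om^-=\cos s\,ds+\iota\sin s\,d\tau,\qquad\om^+=ds-\iota\sin s\cos s\,d\tau .
\end{equation}
In case (\ref{type0}) the two foliations are transverse. In case (\ref{type1}) we have
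\[
\om^-\wedge\om^+=\iota\sin s\,(1+\cos^2s)\,d\tau\wedge ds.
\]
They are then tangent exactly along the two orbits $s=0$ and $s=\pi$, which are common leaves.

\section{Winds without conjugate points}\label{existence}

\subsection{The barriers at the ends of a cylinder}

On a cylinder of $T$ we use the auxiliary metric $d\tau^2+ds^2$, and all slopes in this section refer to it. Write $u=(\cos\theta,\sin\theta)$ and $z=(s,\theta)\in S^1\times S^1$. Let $D$ be the set of $z$ for which $u$ is normal to both foliations. In case (\ref{type0}) it is empty, and we put $\dist(z,D)=1$. In case (\ref{type1}) it consists of the four points
\[
z_*=(s_*,\nu\pi/2),\qquad s_*\in\{0,\pi\},\quad\nu=\pm1.
\]

\begin{lemma}\label{ends}
For each cylinder there are Lipschitz functions $P^\pm(z)$, independent of $\eps$, with the following properties.
\begin{enumerate}
\item[(a)] $P^-(z)-P^+(z)\ge C^{-1}\dist(z,D)$.
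\item[(b)] For $z_*\in D$ we have $P^\pm(z_*)=0$, and near $z_*$
\[
P^-(z)\ge-\nu(s-s_*)-C(s-s_*)^2,\qquad P^+(z)\le-\nu(s-s_*)+C(s-s_*)^2 .
\]
\item[(c)] For small $\eps$, the Hamiltonian $\langle\la,Y\rangle+\eps h_0$ has barriers $k^-$ over $R$ and $k^+$ over $A$ such that, on every cylinder,
\[
k^-\ge P^--C\eps^{0.9}\ \text{ at }\tau=0,\qquad k^+\le P^++C\eps^{0.9}\ \text{ at }\tau=1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell^\pm(z)=\om^\pm(n)$. The zero set of $\ell^\pm$ consists of the normals to $\ker\om^\pm$, and $\partial_\theta\ell^\pm\ne0$ on it. Let $\kappa^\pm(z)$ be a smooth function equal on this set to the curvature of the leaves. We take
\[
P^-=\kappa^-+m|\ell^-|,\qquad P^+=\kappa^+-m|\ell^+|
\]
with a large constant $m$.

In case (\ref{type1}), the leaves near $s=s_*$ are graphs $s(\tau)$ with $s'=-\iota\tan s$ or $s'=\iota\sin s\cos s$. Both equations give
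\begin{equation}\label{bend}
s''=(s-s_*)+O\big((s-s_*)^3\big).
\end{equation}
For the normal close to $\nu\partial_s$, the curvature of such a graph is $-\nu s''(1+s'^2)^{-3/2}$. Hence near $z_*$
\[
\kappa^\pm(z)=-\nu(s-s_*)+O\big((s-s_*)^2+|\ell^\pm(z)|\big),
\]
and (b) holds for large $m$.

At $z_*$, the differentials of
\[
\ell^-=\cos(\theta+\iota s),\qquad\ell^+=\cos\theta+\iota\sin s\cos s\sin\theta
\]
are non-zero multiples of $d\theta+\iota\,ds$ and $d\theta-\iota\,ds$, so they are independent. Consequently $|\ell^-|+|\ell^+|\ge C^{-1}\dist(\cdot,D)$. Since $\kappa^\pm$ vanish on $D$, we also have $|\kappa^--\kappa^+|\le C\dist(\cdot,D)$. In case (\ref{type0}) both inequalities hold by compactness. This gives (a) for large $m$.

Now fix $m$. Along $\tau=0$, the function $|\ell^-|$ is comparable to the function $|c|$ of the adjacent block. Passing from the metric of the block to $d\tau^2+ds^2$ is a fixed increasing affine change of slopes, and it takes the curvature of the leaves in one metric to their curvature in the other. Two smooth extensions of this curvature differ by $O(|\ell^-|)$. So Proposition \ref{block}, applied with a sufficiently large constant in place of $m$, provides $k^-$. To obtain $k^+$, apply it on $A$ to $-Y$ and $h_0(-\la)$, and use (\ref{rev}).
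\end{proof}

\subsection{The existence theorem}

By (a), the barriers are in the order required by Lemma \ref{glue} except near $D$. Property (b) suggests a remedy: a front gains about $d$ if it is displaced by $d$ along its own normal without being bent. While crossing $T$ the ship moves only by $O(\eps)$ relative to the wind, which is less than the error $\eps^{0.9}$ in (c). We therefore squeeze the flow lines together, so that the same motion crosses many more of them.

\begin{theorem}\label{main}
Let $M$ be a closed surface, and let $h_0$ be the Hamiltonian of any Riemannian or Finsler metric on $M$. There is a smooth vector field $X$ on $M$ such that $X$, and every wind sufficiently $C^2$-close to $X$, is without conjugate points.
\end{theorem}

\begin{proof}
Take $Y$ and $M=R\cup T\cup A$ as in \S\ref{assemble}. Let $\chi:[0,1]\to[0,1]$ vanish near $0$ and $1$ and equal $1$ on $[1/3,2/3]$. Put $\varrho=\eps^{1/8}$ and
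\[
\phi(\tau,s)=s-(1-\varrho)\chi(\tau)\sin s\cos s .
\]
Then $\phi_s=1-(1-\varrho)\chi\cos2s\ge\varrho$. So the map $\Phi(\tau,s)=(\tau,\phi(\tau,s))$ on each cylinder, extended by the identity, is a diffeomorphism of $M$. We claim that
\[
X=\eps^{-1}\Phi_*Y
\]
has the required property for small $\eps$. After pulling back by $\Phi$ and rescaling time, it suffices to check the hypotheses of Lemma \ref{glue} for
\[
\langle\la,Y\rangle+\eps\,\Phi^*h_0 .
\]
Over $R\cup A$ this is the Hamiltonian of Lemma \ref{ends}(c), which gives (ii).

\medskip\noindent\emph{Step 1. The equations on a cylinder.} Over $T$ we have $f=\cos\theta+F$, where
\[
F=\frac{\eps}{\phi_s}\,h_0\big(\Phi(\tau,s),B\big),\qquad B=(\phi_s\cos\theta-\phi_\tau\sin\theta)\,d\tau+\sin\theta\,ds .
\]
The derivatives of $\phi$ and $B$ are bounded independently of $\eps$, and $\varrho/C\le|B|\le C$. By homogeneity, the derivatives of order $j$ of $h_0(\Phi,B)$ are $O(\varrho^{-j})$. Those of $1/\phi_s$ are $O(\varrho^{-j-1})$. Therefore
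\begin{equation}\label{small}
\|F\|_{C^3}=O(\eps\varrho^{-4})=O(\eps^{1/2}).
\end{equation}
Here $V=\partial_\theta$ and $H=-\sin\theta\,\partial_\tau+\cos\theta\,\partial_s$. Equations (\ref{Z}) and (\ref{ric}) become
\begin{equation}\label{system}
\begin{gathered}
\dot\tau=1+F\cos\theta-F_\theta\sin\theta,\qquad\dot s=F\sin\theta+F_\theta\cos\theta,\qquad\dot\theta=-HF,\\
\dot k=-(F+F_{\theta\theta})k^2-(HVF+VHF)k-H^2F .
\end{gathered}
\end{equation}
In particular $\dot\tau=1+O(\eps^{1/2})$, which gives (i). Taking $\tau$ as the independent variable, write (\ref{system}) as
\[
\frac{d}{d\tau}(z,k)=W(\tau,z,k).
\]
By (\ref{small}), $\|W\|_{C^1}=O(\eps^{1/2})$ on every fixed bounded range of $k$.

Consider the solution that starts at $\tau=0$ from a point $z_0=(s_0,\theta_0)$ with $k_0=P^-(z_0)-C\eps^{0.9}$, where $C$ is the constant in (c). It exists up to $\tau=1$ and stays within $O(\eps^{1/2})$ of its initial value. Denote its final value by $(z_1,k_1)$, with $z_1=(s_1,\theta_1)$. The solution of (\ref{ric}) starting from $k^-\ge k_0$ lies above it, and is finite by (\ref{poles}). So (iii) will follow once we prove that
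\begin{equation}\label{goal}
\Delta:=k_1-P^+(z_1)-C\eps^{0.9}>0 .
\end{equation}

\medskip\noindent\emph{Step 2. Away from the tangencies.} By (a) and the Lipschitz continuity of $P^+$,
\[
\Delta\ge C^{-1}\dist(z_0,D)-O(\eps^{1/2}).
\]
Hence there is a constant $C_1$ such that (\ref{goal}) holds whenever $\dist(z_0,D)\ge C_1\eps^{1/2}$.

\medskip\noindent\emph{Step 3. Near a tangency.} Suppose now that $z_0$ is within $C_1\eps^{1/2}$ of a point $z_*=(s_*,\nu\pi/2)$ of $D$. Since $P^-(z_*)=0$, the whole solution stays within $O(\eps^{1/2})$ of $(z_*,0)$. The $C^1$ bound on $W$ then gives
\begin{equation}\label{mel}
(z_1,k_1)=(z_0,k_0)+\int_0^1W(\tau,z_*,0)\,d\tau+O(\eps).
\end{equation}
As $\phi(\tau,s_*)=s_*$ for all $\tau$, we have
\[
F_*(\tau):=F(\tau,z_*)=\frac{\eps\,h_0\big((\tau,s_*),\nu\,ds\big)}{1-(1-\varrho)\chi(\tau)} .
\]
By (\ref{system}) and (\ref{small}), the $s$-component of $W(\tau,z_*,0)$ is $\nu F_*+O(\eps)$, and its $k$-component is $-F_*''+O(\eps)$.

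The function $F_*$ is positive, and it is at least $C^{-1}\eps/\varrho$ on $[1/3,2/3]$. Hence
\[
d:=\int_0^1F_*\,d\tau\ge C^{-1}\eps^{7/8}.
\]
On the other hand, $\chi$ vanishes near $0$ and $1$, so
\[
\int_0^1F_*''\,d\tau=F_*'(1)-F_*'(0)=O(\eps).
\]
Thus (\ref{mel}) gives
\[
s_1=s_0+\nu d+O(\eps),\qquad k_1=k_0+O(\eps).
\]
Both $(s_0-s_*)^2$ and $(s_1-s_*)^2$ are $O(\eps)$. Property (b) now yields
\[
\Delta\ge-\nu(s_0-s_*)+\nu(s_1-s_*)-O(\eps^{0.9})\ge d-O(\eps^{0.9}).
\]
This is positive for small $\eps$, because $7/8<0.9$. So (\ref{goal}) holds in all cases, and Lemma \ref{glue} applies.
\end{proof}

\begin{remark}
On the sphere, the construction with two discs and one annulus gives a wind with six zeros: a source at each pole, and two saddles and two sinks on the equator. The two orbits that leave each source along its fast direction enter the sinks along their fast directions. These four orbits are the ones sent through a nozzle.
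\end{remark}

\begin{coro}
The unit sphere of $\R^3$ carries a tangent polynomial wind without conjugate points.
\end{coro}

\begin{proof}
Extend the field $X$ of Theorem \ref{main} to $\R^3$, and approximate it in $C^2$ near the sphere by a polynomial field $\tilde X$. The wind $\tilde X(q)-\langle\tilde X(q),q\rangle q$ is tangent, polynomial and $C^2$-close to $X$.
\end{proof}

The next corollary uses the correspondence between winds and spacetimes described in \cite{CJS}.

\begin{coro}
Let $(M,g)$ be a closed Riemannian surface. There is a Lorentzian metric on $\R\times M$ which induces $g$ on every slice $\{t\}\times M$, has $\partial_t$ as a Killing field, and has no conjugate points along any null geodesic.
\end{coro}

\begin{proof}
Take $-dt^2+|dq-X\,dt|_g^2$, with $X$ given by Theorem \ref{main}. One sheet of its dual null cone is $\{p\,dt+\la:\ p+h(\la)=0\}$. Its null geodesics, parametrized by $t$, are therefore the extremals of $h$. The sections of its light cones by the slices are the fronts, and these are immersed.
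\end{proof}

Three-dimensional de Sitter space also has round slices and no null conjugate points, but its slices grow without bound. Here they all have the same size, and the metric descends to $S^1\times M$.

\section{Incompressible winds on the sphere}

The winds constructed above have sinks. The following theorem shows that on the sphere some compression is unavoidable. Its proof adapts the covering argument of Cartan and Hadamard to a situation in which only the curves that the ship can follow are known to lift.

\begin{theorem}\label{incomp}
Let $g$ be a Riemannian metric on $S^2$, and let $X$ be a wind of any strength that preserves a smooth area form. Then some extremal with $h>0$ has conjugate points.
\end{theorem}

\begin{proof}
Suppose the contrary. Call a piecewise smooth curve \emph{admissible} if $|\dot q-X|_g<1$ along it.

\medskip\noindent\emph{Step 1. Admissible curves lift.} Let $q_0$ be a zero of $X$, and let $E=T^*_{q_0}S^2$. For $\la\in E$ with $h(\la)=1$, let $\la_t$ be its Hamiltonian trajectory. Define $e:E\to S^2$ by letting $e(t\la)$ be the base point of $\la_t$, for $t\ge0$.

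Near the origin, $e$ is the exponential map of a Randers metric, and hence a local homeomorphism. Elsewhere $\langle\la_t,\partial_te\rangle=1$, while $\la_t$ annihilates the tangent vector to the front, which is non-zero. So $e$ is a local diffeomorphism there, and $dt=\la_t\circ de$.

Along a lift of an admissible curve, the function $t$ therefore grows at the rate $\langle\la_t,\dot q\rangle\le h(\la_t)=1$. Since $t$ is proper on $E$, an admissible curve $\gamma$ lifts in full from every point above its origin. This defines a map $m_\gamma$ from the fibre of $e$ over the origin of $\gamma$ to the fibre over its end. It is injective by uniqueness of lifts. It is unchanged by homotopies through admissible curves with fixed ends.

\medskip\noindent\emph{Step 2. Trivial loops.} Call an admissible loop \emph{trivial} if $m_\gamma$ is the identity. We claim that triviality is preserved in a smooth family $\gamma_r$ of admissible loops, whose base points and periods may vary.

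For $r'$ close to $r$, the curve $\beta$ that makes one turn while the parameter drifts from $r'$ to $r$ is admissible. Consider two turns, and slide the drift from the second turn to the first. This is an admissible homotopy, so $m_\beta\circ m_{\gamma_{r'}}=m_{\gamma_r}\circ m_\beta$. Since $m_\beta$ is injective, $\gamma_{r'}$ is trivial if $\gamma_r$ is. Exchanging $r$ and $r'$ shows that triviality is locally constant, which proves the claim.

\medskip\noindent\emph{Step 3. Periodic orbits are trivial.} The field $X$ has a stream function. Approximate it by a Morse function with distinct critical values whose Hamiltonian field $X'$ satisfies $|X'-X|_g<1/2$. The periodic orbits of $X'$ are admissible loops. They form families indexed by the edges of the Reeb graph of the Morse function. On $S^2$ this graph is a tree, with leaves at the extrema and trivalent vertices at the saddles.

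Near a zero of $X'$ we have $|X|_g<3/4$, so every slow curve there is admissible. The orbits around an extremum can thus be deformed admissibly to a constant loop, and are trivial.

At a saddle, let $\gamma_1$ and $\gamma_2$ be admissible loops that follow the two separatrix loops, modified near the saddle so as to leave it and reach it in finite time. The three adjacent families deform admissibly to $\gamma_1$, to $\gamma_2$, and to their concatenation. If two of the maps $m_{\gamma_1}$, $m_{\gamma_2}$, $m_{\gamma_2}\circ m_{\gamma_1}$ are the identity, so is the third. By induction from the leaves of the tree, every periodic orbit of $X'$ is trivial.

\medskip\noindent\emph{Step 4. The map $e$ is a covering.} There is $\rho>0$, smaller than the injectivity radius of $g$, such that all the curves
\[
t\mapsto e^{(t-1)X'}\big(\exp^g_q(tv)\big),\qquad t\in[0,1],\quad q\in S^2,\quad|v|_g<\rho,
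\]
are admissible. For fixed $q$ they have a common origin, and their ends fill the ball of radius $\rho$ around $q$.

Let $q$ lie on a periodic orbit of $X'$, and let $\tilde q\in e^{-1}(q)$. By Step 3 the lift of this orbit through $\tilde q$ is closed. So $\tilde q$ is the end of a lift of the curve with $v=0$. Lifting the whole family from the same initial point gives a continuous section of $e$ through $\tilde q$ over the ball of radius $\rho$.

Such points $\tilde q$ are dense in $E$. Hence every point of $E$ lies on a section over the ball of radius $\rho/2$ around its image. It follows that $e:\R^2\to S^2$ is a covering, which is impossible.
\end{proof}

\section{Conclusion}

The assumption that the admissible velocities surround the origin is essential to the topological and rigidity conclusions of Hopf's theory for Zermelo's problem. Without it, the absence of conjugate points restricts neither the topology of a closed surface nor its metric, and it can persist under all small perturbations of the wind.

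We leave three questions open. First, our winds are very fast and we have made no attempt to optimize them. What is the infimum of $\max|X|_g$ over the winds without conjugate points on the round sphere? Second, which metrics on surfaces of positive genus carry an incompressible wind without conjugate points? Third, does Theorem \ref{main} hold in higher dimensions? Our proof uses dimension two both in the decomposition of $M$ and in the fact that the Riccati equation is scalar.

\begin{thebibliography}{99}

\bibitem{AMT} V.~Assenza, J.~Marshall Reber and I.~Terek, \emph{Magnetic flatness and E.~Hopf's theorem for magnetic systems}, arXiv:2404.17726.

\bibitem{BRS} D.~Bao, C.~Robles and Z.~Shen, \emph{Zermelo navigation on Riemannian manifolds}, J. Differential Geom. 66 (2004), 377--435.

\bibitem{Bialy} M.~Bialy, \emph{Rigidity for periodic magnetic fields}, Ergodic Theory Dynam. Systems 20 (2000), 1619--1626.

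\bibitem{BCW1} B.~Bonnard, O.~Cots and B.~Wembe, \emph{A Zermelo navigation problem with a vortex singularity}, ESAIM Control Optim. Calc. Var. 27 (2021), S10.

\bibitem{BCW2} B.~Bonnard, O.~Cots and B.~Wembe, \emph{Zermelo navigation problems on surfaces of revolution and geometric optimal control}, ESAIM Control Optim. Calc. Var. 29 (2023), article 60.

\bibitem{CJS} E.~Caponio, M.~A.~Javaloyes and M.~S\'anchez, \emph{Wind Finslerian structures: from Zermelo's navigation to the causality of spacetimes}, arXiv:1407.5494.

\bibitem{ET} Y.~Eliashberg and W.~Thurston, \emph{Confoliations}, University Lecture Series 13, Amer. Math. Soc., 1998.

\bibitem{GPR} M.~Guti\'errez, F.~J.~Palomo and A.~Romero, \emph{A Berger--Green type inequality for compact Lorentzian manifolds}, Trans. Amer. Math. Soc. 354 (2002), 4505--4523; erratum, 355 (2003), 5119--5120.

\bibitem{Hopf} E.~Hopf, \emph{Closed surfaces without conjugate points}, Proc. Nat. Acad. Sci. USA 34 (1948), 47--51.

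\bibitem{KV} D.~Kotschick and T.~Vogel, \emph{Engel structures and weakly hyperbolic flows on four-manifolds}, arXiv:1610.04001.

\bibitem{Mit} Y.~Mitsumatsu, \emph{Geometry and dynamics of Engel structures}, arXiv:1804.09471.

\bibitem{Serres} U.~Serres, \emph{On Zermelo'-like problems: a Gauss--Bonnet inequality and a E.~Hopf theorem}, arXiv:0706.1366.

\bibitem{Woj} M.~Wojtkowski, \emph{Invariant families of cones and Lyapunov exponents}, Ergodic Theory Dynam. Systems 5 (1985), 145--161.

\end{thebibliography}

\end{document}
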